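\documentclass{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bS}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\e}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{Finding Near-Optimal Finite Expressions for PDEs on Fixed Analytic Trees Without the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite expression method solves a partial differential equation by minimizing a nonconvex functional over expression trees. Existing theory bounds the cost of evaluating a good expression. We bound the cost of finding one, for trees of fixed size whose leaves carry one weight per coordinate. We treat analytic trees of at most exponential growth with weights of bounded Euclidean norm, and polynomial--trigonometric trees with polynomially large weights. The equation is posed on the cube, is polynomial in the derivatives with coordinatewise analytic coefficients, and has arbitrary bounded source, initial, and boundary data. For every fixed $\gamma>0$, a randomized algorithm returns an expression in the prescribed class whose residual norm is at most $1+\gamma$ times the global minimum, plus $\e$. Its total cost is polynomial in the dimension, $\e^{-1}$, and the bound on the data. The factor $1+\gamma$ cannot be replaced by $1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For the first class of trees, we also compute quasi-optimal $H^1$ approximations to solutions of strongly monotone, Lipschitz quasilinear Neumann problems with measurable coefficients. The main tool is a dimension-free inverse inequality for differences of expressions. The exponents depend on the trees and on $\gamma$ and are not explicit.

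\noindent\textbf{Keywords.} finite expressions, curse of dimensionality, partial differential equations, global optimization, inverse inequalities.
\end{abstract}

\section{Introduction}

The cost of a grid-based solver for a partial differential equation (PDE) grows exponentially with the dimension $d$. For equations with a stochastic representation this can be avoided. Monte Carlo and multilevel Picard (MLP) methods compute point values at a cost polynomial in $d$ and the reciprocal accuracy $\e^{-1}$ \cite{MLP}, and their realizations give neural networks of polynomial size \cite{HJKN}.

Liu and Yang \cite{LY} proved corresponding results for \emph{finite expressions}, which are formulas built from a fixed dictionary of operations. They treat semilinear heat and Kolmogorov equations, diagonal Black--Scholes equations, and the Laplace equation on a half-space. Their bounds count the operations needed to evaluate an expression and leave out the work of constructing it. They close by calling for more general equations and for algorithms that discover effective expressions.

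Discovery is the purpose of the \emph{finite expression method} (FEX) of Liang and Yang \cite{FEX}. It fixes a small tree. Each leaf applies a unary function to all $d$ coordinates and forms a linear combination of the results, and each inner node applies an operation from the dictionary. The operations and weights are then chosen to minimize a functional associated with the PDE. This problem is nonconvex in more than $d$ variables, so a grid search brings back the exponential cost. Liang and Yang use reinforcement learning and local descent, and point out the difficulty of proving that their solver identifies good expressions. For worst-case finite samples, related fitting problems are NP-hard \cite{BR,VP}.

We show that, for two classes of analytic trees of fixed size, this minimization can be carried out to near-global optimality without the curse of dimensionality. Let $\bS$ be the class of expressions and $\cL$ the least-squares residual norm. For each fixed $\gamma>0$, we compute $\Psi\in\bS$ with
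\[
 \cL(\Psi)\le(1+\gamma)\min_{v\in\bS}\cL(v)+\e
\]
at a total cost polynomial in $d$, $\e^{-1}$, and the bound on the data. No initial guess, identifiability condition, or stochastic representation is needed. In particular, if some expression in $\bS$ solves the equation, we find one with residual at most $\e$.

The proof improves a current expression repeatedly. We first show that the difference of two residuals is, up to a small \emph{relative} error, a polynomial or trigonometric polynomial of bounded degree in boundedly many sums of one-variable functions. The degree does not grow as the difference becomes small, and this is why the final cost is polynomial in $\e^{-1}$. The main obstacle is that nonlinear leaves and their derivatives can satisfy nonlinear relations exactly or approximately, as $x_1$ and $\sin x_1$ do. Their joint law may then concentrate near a curved set, at several scales. Lemma~\ref{lem:inverse} removes this degeneracy by isolating a bounded number of coordinates. We then compress the current residual to a product of matrices of bounded size. The loss is now governed by boundedly many statistics of the weights, and dynamic programming explores their possible values.

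Theorem~\ref{thm:main} is the result for least-squares functionals. It covers semilinear, Hamilton--Jacobi, and certain fully nonlinear operators, together with initial and boundary terms. Theorem~\ref{thm:monotone} gives a C\'ea-type estimate, attained at polynomial cost, for strongly monotone quasilinear equations whose coefficients are known only through point values. Theorem~\ref{thm:stochastic} finds nearly best $L^2$ approximations in $\bS$ to the Kolmogorov, Black--Scholes, and half-space solutions of \cite{LY}. Theorem~\ref{thm:hard} shows that the factor $1+\gamma$ is needed unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The closest algorithmic results that we know concern regression. Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis \cite{DKKTZ} learn functions of a fixed number of linear forms of a Gaussian input from point queries, with additive error $\e$, in time $\operatorname{poly}(d)2^{\operatorname{poly}(1/\e)}$. Approximation schemes that return a member of the model class are known for a single halfspace \cite{DKKTZ21} and a single ReLU \cite{ReLU}. These works do not treat nonlinear leaves, derivatives, or boundary terms. Several of our tools come from elsewhere. Lemma~\ref{lem:compress} adapts the compression of Cedillo Vayson de Pradenne and Cotler \cite{CC}, developed for learning matrix product states, to point queries; the shrinkage in it is that of Liberty \cite{Liberty}. Dynamic programming over nets of matrices appears in \cite{AAI}. Deriving Bernstein inequalities from ideals of Taylor coefficients is the method of Bautin and of Fran\c coise and Yomdin \cite{FY}.

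Our cost model counts the whole computation, including data queries and sampling. The exponents come from compactness arguments, so the results concern complexity and do not supply a practical solver. They compare the output with the best member of $\bS$ and do not assert that $\bS$ approximates every solution well.

Section~\ref{sec:conv} defines the expressions and the cost. Section~\ref{sec:ls} treats least-squares functionals. Sections~\ref{sec:mono} and~\ref{sec:stoch} bound the error in the solution itself, and Section~\ref{sec:hard} contains the hardness result.

\section{Conventions}\label{sec:conv}

Let $\Omega\coloneqq[0,1]^d$ and fix an open interval $I\supset[0,1]$. A \emph{face} is a set $\{x\in\Omega:x_i=b\}$ with $b\in\{0,1\}$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\norm A$ for the operator norm of a matrix. Negative powers of singular matrices are pseudoinverse powers. Analytic always means real analytic.

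A \emph{template} consists of analytic functions $\varphi_1,\dots,\varphi_m$ on $I$ with $\int_0^1\varphi_j=0$ and an outer function $h\colon\RR^p\times\RR^m\to\RR$. It defines the expressions
\[
 u_\xi(x)\coloneqq h(c,S_\theta(x)),\qquad
 S_\theta(x)\coloneqq\Bigl(\sum_{i=1}^d\theta_{ij}\varphi_j(x_i)\Bigr)_{j=1}^m,
\]
where $\xi=(c,\theta)$ ranges over $\Xi\coloneqq[-B,B]^p\times\{\theta\in\RR^{d\times m}:|\theta|\le B\}$. We write $\theta_i$ for the $i$th row. A tree of \cite[Section~3.1]{FEX} with a given choice of analytic pointwise operations has this form. The components of $S_\theta$ are its leaves, $c$ collects the biases and inner scalings, and centering $\varphi_j$ only changes a bias. We fix a finite family of templates, so that the operations are also searched for, and let $\bS$ be the set of all resulting expressions.

Call $H(c,z)$ \emph{moderate} if it is analytic on $\RR^p\times\RR^k$ and each of its partial derivatives, including $H$ itself, is bounded by $Ce^{C|z|}$ for bounded $c$. Here $C$ may depend on the derivative and on the bound for $c$. Moderate functions are closed under sums, products, differentiation, and composition with analytic functions whose derivatives grow polynomially, such as $\sin$, $\cos$, and $\tanh$. If $H$ is moderate and grows at most linearly in $z$, then $2^H$ is moderate. Let $\cV_K$ be the span of the functions $z^\alpha\cos(n\cdot z)$ and $z^\alpha\sin(n\cdot z)$ with $|\alpha|\le K$ and integer vectors $n$ satisfying $\max_j|n_j|\le K$.

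The input includes $d$, an accuracy $\e\in(0,1/2]$, and a size bound $M\ge1$. We assume one of the following.
\begin{enumerate}
\item[(A)] Every outer function is moderate, and $B\ge1$ is a fixed constant.
\item[(T)] Every outer function belongs to some $\cV_K$ as a function of $(c,z)$, and $1\le B\le M$.
\end{enumerate}
For example, consider the three solutions in \cite[Section~4.2]{FEX}, rescaled to the unit cube. The function $\frac13\exp(\frac1d\sum_i\cos x_i)$ falls under (A), while $\frac12\sum_ix_i^2$ and $\sin(t+\frac\pi4\sum_ix_i)$ fall under (T). Case (A) also contains $\tanh$ networks of fixed width and depth with weight matrices of bounded norm. ReLU gates and outer functions such as $e^{z^2}$ are not covered.

Arithmetic operations, comparisons, square roots, elementary functions, and scalar uniform or Gaussian draws have unit cost. So does evaluating one of the finitely many fixed functions that define the templates and operators, or a derivative of it. A \emph{query} to a measurable function $f$ at a point $x$ has unit cost and returns a fresh random number in $[-M,M]$ with mean $f(x)$. Exact evaluation of a function bounded by $M$ is a special case. We set
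\[
 P\coloneqq 2dM/\e .
\]
Constants $C$ may change from line to line. They depend only on the objects declared fixed, and never on $d$, $M$, or $\e$. Monte Carlo errors are bounded by Chebyshev's inequality, and an algorithm is stopped if it exceeds its cost bound.

Let $\cE$ be a fixed finite-dimensional space of analytic functions on $I$ containing the constants. An \emph{additive map} is a function $Z(x)=\sum_iZ_i(x_i)$ with $Z_i\in\cE^k$, and $Z_J\coloneqq\sum_{i\in J}Z_i$. Means and covariances refer to Lebesgue measure unless stated otherwise. We call $Z$ \emph{$B_1$-normalized} if $\sum_i(|\EE Z_i|+\EE|Z_i|^2)\le B_1$. Equivalence of norms on $\cE$ gives
\begin{equation}\label{eq:equiv}
 \norm{Z_i-\EE Z_i}_{C^2([0,1])}^2\le C\,\EE|Z_i-\EE Z_i|^2 .
\end{equation}
Hence, by Hoeffding's inequality, every additive map with $\EE|Z|^2\le b$ satisfies
\begin{equation}\label{eq:subg}
 \int e^{\lambda|Z|}\,d\nu\le C(\lambda,b)\qquad(\lambda>0),
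\end{equation}
where $\nu$ is Lebesgue measure on $\Omega$ or the uniform distribution on a union of faces. For a face, note that fixing one coordinate changes $Z$ by at most $C\sqrt b$.

\section{Least-squares functionals}\label{sec:ls}

Fix a finite-dimensional space $\cE_0\ni1$ of analytic functions on $I$. A \emph{differential monomial} is an operator
\begin{equation}\label{eq:monomial}
 \mathcal Mv(x)=\sum_{i_1,\dots,i_r=1}^d a_{1,i_1}(x_{i_1})\cdots a_{r,i_r}(x_{i_r})\prod_{l=1}^s\partial_{w_l}v(x),
\end{equation}
where $r,s\ge0$ and each $w_l$ is a word in the letters $i_1,\dots,i_r$. The numbers $r,s$ and the words are fixed. The coefficients $a_{j,i}\in\cE_0$ are part of the input and are bounded by $M$ on $[0,1]$. An \emph{admissible operator} is a fixed finite sum $\cA v=\sum_lg_l(v)\mathcal M_lv$. In case (A), each $g_l$ is analytic on $\RR$ with derivatives of polynomial growth. In case (T), each $g_l$ is a polynomial.

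Time may be one of the coordinates. Examples include $\partial_tv-\Delta v+v^3-v$, $\partial_tv-\Delta v+|\nabla v|^2$, the diagonal Black--Scholes operator, $\Delta^2v$, the infinity Laplacian, and the fully nonlinear operator $(\Delta v)^2-|\nabla^2v|^2$.

Fix $n$, let $\cA_1,\dots,\cA_n$ be admissible, and let $f_1,\dots,f_n$ be available by queries. Let each $\nu_j$ be the uniform probability measure on $\Omega$ or on a given nonempty union of faces. The residual norm is
\[
 \cL(v)\coloneqq\Bigl(\sum_{j=1}^n\norm{\cA_jv-f_j}_{L^2(\nu_j)}^2\Bigr)^{1/2}.
\]
Penalty weights can be absorbed into $\cA_j$ and $f_j$.

\begin{theorem}\label{thm:main}
Assume \textup{(A)} or \textup{(T)}, let $\cL$ be as above, and fix $\gamma\in(0,1]$. There are a constant $C$ and a randomized algorithm of total cost at most $(2dM/\e)^C$ that returns $\Psi\in\bS$ such that, with probability at least $1-\e$,
\[
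 \cL(\Psi)\le(1+\gamma)\min_{v\in\bS}\cL(v)+\e .
\]
The parameters of $\Psi$ are dyadic rationals with at most $C\log(2dM/\e)$ bits each, and one evaluation of $\Psi$ costs at most $Cd$.
\end{theorem}

\subsection{The form of the residual}

\begin{lemma}\label{lem:form}
For a template and an admissible operator there are $k$, $\cE$, and a function $H$, all independent of the input, such that
\[
 \cA u_\xi=H(c,Z_\theta),\qquad Z_\theta=(S_\theta,S^\sharp_\theta).
\]
Here $Z_\theta$ is an additive map whose $i$th summand is an explicit polynomial in $\theta_i$ and is bounded by $P^C$ for $\theta_i\in[-B,B]^m$. The function $H$ is polynomial in the variables $S^\sharp$. It is moderate in case \textup{(A)} and belongs to some $\cV_K$ in case \textup{(T)}. For $\xi\in\Xi$, both $\cA u_\xi$ and $\nabla_\xi\cA u_\xi$ have $L^4(\nu_j)$-norm at most $P^C$.
\end{lemma}

\begin{proof}
A derivative of order $q\ge1$ of the $j$th leaf equals $\theta_{ij}\varphi_j^{(q)}(x_i)$ if all its indices equal $i$, and vanishes if the indices are not all equal. Expand \eqref{eq:monomial} by the chain rule. Each term is a product of functions $\partial_z^\alpha h(c,S_\theta)$, Kronecker symbols identifying some letters, and factors that involve one letter each. After the identifications, the sum over the remaining letters factors into sums over single letters. Each such sum has the form $\sum_i\theta_i^\alpha\psi_i(x_i)$, where $\psi_i$ is a product of boundedly many coefficients and derivatives of the $\varphi_j$. These products lie in a fixed finite-dimensional space. We take the sums as the components of $S_\theta^\sharp$. The coefficients of $H$, as a polynomial in $S^\sharp$, belong to the algebra generated by the $\partial_z^\alpha h$ and the $g_l\circ h$. This gives the stated properties of $H$. The norm bounds are immediate in case (T), and follow from \eqref{eq:subg} applied to $S_\theta$ in case (A).
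\end{proof}

\subsection{Analytic families}

We use two classical results. By Frisch's theorem \cite{Frisch}, the ring of germs of analytic functions along a compact cube is Noetherian. By Malgrange's theorem \cite[Chapter~VI, Section~1]{Malgrange}, finitely many analytic functions on an open set $O\subseteq\RR^p$ generate a closed ideal of $C^\infty(O)$.

\begin{lemma}\label{lem:family}
Let $U\subseteq\RR^s$ be open and connected, let $D\subset U$ be a compact box with nonempty interior, and let $y_0\in D$. Let $Q,Q'\subset\RR^p$ be compact cubes with $Q\subset\operatorname{int}Q'$. Let $F$ be analytic on $\RR^p\times U$, and put $F_a\coloneqq F(a,\cdot)$ and $[F_a]\coloneqq\sup_D|F_a|$. There are $N\ge1$ and $C$ such that the following hold for parameters in $Q$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|\partial^\alpha F_a(y)|\le C\norm{\partial_y^\alpha F(\cdot,y)}_{C^N(Q')}[F_a]$ for all $\alpha$ and $y\in U$.
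\item $[F_a]\le C\max_{|\alpha|\le N}|\partial^\alpha F_a(y_0)|$.
\item Every sequence of functions $F_a/[F_a]$ with $[F_a]>0$ has a subsequence converging locally uniformly on $U$ to a nonzero analytic function.
\item For each $\rho>0$ there is $c>0$ such that $|F_a|\ge c[F_a]$ on $D$ outside a set of measure at most $\rho|D|$. In particular, $[F_a]\le C\norm{F_a}_{L^2(D)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider either the family $\{F(\cdot,y):y\in D\}$ or the family $\{\partial_y^\alpha F(\cdot,y_0)\}_\alpha$. By Frisch's theorem, finitely many of its members $b_1,\dots,b_r$ generate the same ideal of germs along $Q'$ as the whole family. Let $\mathcal I$ be the ideal they generate in $C^\infty(\operatorname{int}Q')$. It is closed by Malgrange's theorem.

Let $U'$ be the set of $y\in U$ such that $\partial_y^\alpha F(\cdot,y)\in\mathcal I$ for all $\alpha$. For the first family, difference quotients show that $U'$ contains the interior of $D$. For the second, it contains $y_0$. The set $U'$ is closed in $U$ by continuity. It is open because $F$ extends holomorphically near $Q'\times\{y\}$, so its Taylor series in the second variable converges in $C^\infty(\operatorname{int}Q')$. Thus $U'=U$.

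For $a\in Q$ with $\max_j|b_j(a)|>0$, consider the functional $g\mapsto g(a)/\max_j|b_j(a)|$. These functionals are pointwise bounded on the Fr\'echet space $\mathcal I$. The Banach--Steinhaus theorem gives $N$ and $C$ with
\[
 |g(a)|\le C\norm g_{C^N(\operatorname{int}Q')}\max_j|b_j(a)|\qquad(g\in\mathcal I,\ a\in Q).
\]
At common zeros of the $b_j$ we have $g(a)=0$. Taking $g=\partial_y^\alpha F(\cdot,y)$ gives (i) from the first family and (ii) from the second.

By (i) and Cauchy's estimates, on each compact subset of $U$ we have $|\partial^\alpha F_a|\le C^{|\alpha|+1}\alpha!\,[F_a]$. The Arzel\`a--Ascoli theorem gives (iii), since a limit satisfies the same derivative bounds and has supremum one on $D$. The zero set of a nonzero analytic function has measure zero, so (iv) follows from (iii) by contradiction.
\end{proof}

\subsection{A dimension-free inverse inequality}

Lemma~\ref{lem:family} concerns a fixed number of variables and parameters. The next lemma transfers it to additive maps in any dimension.

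\begin{lemma}\label{lem:inverse}
Fix $B_1$ and a moderate function $G(a,z)$, where $z\in\RR^k$ and $a$ ranges over a fixed cube. There are $n_0\ge1$ and $C$ with the following property. For every $B_1$-normalized additive map $Z$ there is $J\subseteq\{1,\dots,d\}$ with $|J|\le n_0$ such that, if $\bar z$ and $\Sigma$ are the mean and covariance of $Z_{J^c}$, the function
\[
 \Gamma_\tau(x_J,w)\coloneqq G\bigl(a,Z_J(x_J)+\bar z+(\Sigma+\tau^2I_k)^{1/2}w\bigr)
\]
satisfies
\begin{equation}\label{eq:inverse}
 |\partial^\alpha\Gamma_\tau(x_J,w)|\le Ce^{C|w|}\bigl(\norm{G(a,Z)}_{L^2(\nu)}+\tau\bigr)
\end{equation}
for $|\alpha|\le2$, $\tau\in[0,1]$, $x_J\in[0,1]^J$, and $w\in\RR^k$. Here $\nu$ is Lebesgue measure on $\Omega$ or the uniform distribution on a union of at least $4n_0$ faces.
\end{lemma}

\begin{proof}
We suppress $a$ and center the summands, so that $Z=z_0+\sum_iZ_i$ with $\EE Z_i=0$. Then $\Gamma_0=G(z_0+Z_J+\Sigma^{1/2}w)$. Whenever Lemma~\ref{lem:family} is applied below, its parameters are $a$, a bounded shift, a bounded matrix, and the coefficients of boundedly many $Z_i$ in a basis of $\cE$.

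\medskip\noindent\emph{Step 1. Choice of constants.}
Let $\zeta$ be a standard Gaussian vector in $\RR^k$, independent of $x$. Choose $R_0$, depending only on $B_1$, $\cE$, and $k$, with the following properties. We have $|z_0|\le R_0$, and the covariance of each partial sum of the $Z_i$ has norm at most $R_0^2$. Moreover, $\zeta$ and each partial sum have norm at most $R_0$ with probability at least $9/10$, even if one coordinate is fixed at $0$ or $1$.

Apply Lemma~\ref{lem:family}, with $D=[-1,1]^k$ and $y_0=0$, to the family
\begin{equation}\label{eq:affine}
 F(w)=G(z+Aw),\qquad |z|\le(3+\sqrt k)R_0,\quad\norm A\le R_0,
\end{equation}
and let $N$ be the resulting integer. We claim that there are $\lambda,c_0>0$ such that
\begin{equation}\label{eq:clt}
 \PP\bigl(|F(W')|\ge c_0[F]\bigr)\ge3/4
\end{equation}
for every $F$ in \eqref{eq:affine} and every $W'$ of the following kind: $|W'-W|\le2\lambda$, where $W$ has covariance $I_k$ and is a sum of independent centered vectors, each of which is Gaussian or bounded by $\lambda$. Otherwise, take counterexamples with $\lambda,c_0\to0$. By Lindeberg's theorem $W'$ converges in law to $\zeta$. By Lemma~\ref{lem:family}(iii), along a subsequence $F(W')/[F]$ converges in law to $F_\infty(\zeta)$ with $F_\infty$ analytic and nonzero. This limit has no atom at zero, a contradiction.

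\medskip\noindent\emph{Step 2. Choice of coordinates.}
We select disjoint sets $J_1,\dots,J_N$ in turn. At stage $l$, consider tuples of vectors $Z_i'(y_i)$ with $y_i\in[0,1]$ and distinct indices $i$ not yet selected. Among the linearly independent tuples of greatest length, choose one with the largest Gram determinant, and let $J_l$ be its index set. Then $|J_l|\le k$. If no such nonempty tuple exists, $J_l$ is empty and its Gram determinant is $1$. Put
\[
 J\coloneqq\bigcup_{l=1}^NJ_l,\qquad
 J'\coloneqq\Bigl\{i\notin J:\sup_{[0,1]}|\Sigma^{-1/2}Z_i|>\lambda\Bigr\},\qquad
 L\coloneqq(J\cup J')^c .
\]
Since $\sum_{i\notin J}\EE|\Sigma^{-1/2}Z_i|^2\le k$, inequality \eqref{eq:equiv} gives $|J'|\le Ck\lambda^{-2}$. Let $n_0$ be the resulting bound on $|J\cup J'|$, and let $\Sigma'$ be the covariance of $Z_{J'}$.

Let $V_l(x_J)$ be the Gram determinant of $(Z_j'(x_j))_{j\in J_l}$. By Lemma~\ref{lem:family}(iv) with $\rho=1/(10N)$, there is a constant $c_1>0$ such that
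\[
 E\coloneqq\{x_J:\ |Z_J(x_J)|\le R_0\ \text{ and }\ V_l(x_J)\ge c_1\max V_l\ \text{ for all }l\}
\]
has measure at least $4/5$. Fix $x_J\in E$ and define the parallelepipeds
\[
 \mathcal P_l\coloneqq\Bigl\{\sum_{j\in J_l}s_jZ_j'(x_j):|s_j|\le c_1^{-1/2}\Bigr\}.
\]
Let $i\notin J$ and $y\in[0,1]$. By maximality of the length, $Z_i'(y)=\sum_{j\in J_l}s_jZ_j'(x_j)$ for some $s_j$. Exchanging the $j$th vector for $Z_i'(y)$ multiplies the Gram determinant by $s_j^2$, so $s_j^2\le1/c_1$. Thus $Z_i'(y)\in\mathcal P_l$. Since $Z_i$ is centered, integration gives $Z_i(y)\in\mathcal P_l$. For a unit vector $v$ we have $\Sigma'^{1/2}v=\EE[Z_{J'}\,(Z_{J'}\cdot\Sigma'^{-1/2}v)]$, and the scalar factor has mean absolute value at most one. Therefore
\begin{equation}\label{eq:dominate}
 \Sigma'^{1/2}v\in n_0\mathcal P_l\qquad(|v|=1,\ l=1,\dots,N).
\end{equation}

\medskip\noindent\emph{Step 3. Replacing the coordinates in $J'$ by an ellipsoid.}
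For $z\in\RR^k$, let $\delta(z)$ be the $L^2$-norm of $G(z+Z_J+Z_{J'})$ on $[0,1]^{J\cup J'}$. Suppose that $|z|\le2R_0$. By Lemma~\ref{lem:family}(i) and (iv), all derivatives of this function of order at most $N$ are bounded by $C\delta(z)$ on that cube.

Choose $x_{J'}$ such that $Z_{J'}(x_{J'})=\Sigma'^{1/2}w_0$ with $|w_0|\le\sqrt k$, and put $z^*\coloneqq z+Z_J(x_J)+\Sigma'^{1/2}w_0$. Let $0\le r\le N$ and $j_l\in J_l$ for $l\le r$. These indices are distinct, so no second derivative of a summand occurs in the identity
\[
 \partial_{j_1}\cdots\partial_{j_r}\bigl[G(z+Z_J+Z_{J'})\bigr]
 =\nabla^rG(z^*)\bigl[Z_{j_1}'(x_{j_1}),\dots,Z_{j_r}'(x_{j_r})\bigr].
\]
Expand the $l$th argument of $\nabla^rG(z^*)[\Sigma'^{1/2}v_1,\dots,\Sigma'^{1/2}v_r]$ using \eqref{eq:dominate} for $\mathcal P_l$. This shows that all derivatives of order at most $N$ of $w\mapsto G(z^*+\Sigma'^{1/2}w)$ at $w=0$ are bounded by $C\delta(z)$. That function belongs to \eqref{eq:affine}. By Lemma~\ref{lem:family}(ii) and (i), it is bounded by $C\delta(z)$ for $|w|\le R_0+\sqrt k$. Hence
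\begin{equation}\label{eq:ellipsoid}
 |G(z+Z_J(x_J)+\Sigma'^{1/2}w)|\le C\delta(z)\qquad(x_J\in E,\ |z|\le2R_0,\ |w|\le R_0).
\end{equation}

\medskip\noindent\emph{Step 4. The remaining coordinates.}
Put $\delta_0\coloneqq\norm{G(Z)}_{L^2(\nu)}$. If $\nu$ is Lebesgue measure, let $U\coloneqq Z_L$. Otherwise at least half of the faces have their index in $L$, and on one of these the mean square of $G(Z)$ is at most $2\delta_0^2$. In that case let $U$ be $Z_L$ with the corresponding coordinate fixed. In both cases $\EE[\delta(z_0+U)^2]\le2\delta_0^2$.

Let $W'$ be the sum of $\Sigma^{-1/2}(\Sigma'^{1/2}\zeta+U)$ and an independent standard Gaussian vector on $\ker\Sigma$. By the definition of $L$, estimate \eqref{eq:clt} applies to $W'$. For $x_J\in E$, the function $F\coloneqq\Gamma_0(x_J,\cdot)$ belongs to \eqref{eq:affine}, and
\[
 F(W')=G\bigl(z_0+U+Z_J(x_J)+\Sigma'^{1/2}\zeta\bigr).
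\]
With probability at least $3/4-3/10>0$, the event in \eqref{eq:clt} occurs together with $|U|\le R_0$, $|\zeta|\le R_0$, and $\delta(z_0+U)^2\le20\delta_0^2$. Then \eqref{eq:ellipsoid} gives $[F]\le C\delta_0$.

Thus $|\Gamma_0|\le C\delta_0$ on $E\times[-1,1]^k$. Lemma~\ref{lem:family}(iv), applied in the variables $(x_J,w)$, extends this bound to $D=[0,1]^J\times[-1,1]^k$. Since $\norm{(\Sigma+\tau^2I_k)^{1/2}-\Sigma^{1/2}}\le\tau$, we get $\sup_D|\Gamma_\tau|\le C(\delta_0+\tau)$. Finally, Lemma~\ref{lem:family}(i) gives \eqref{eq:inverse}, because $G$ is moderate and differentiation in the parameters adds only polynomial factors in $w$.
\end{proof}

We now apply this to residuals. Let $\cR_\xi\coloneqq H(c,Z_\theta)$ be as in Lemma~\ref{lem:form}. We also allow one coordinate to be fixed at $0$ or $1$, which makes the corresponding summand of $Z_\theta$ constant. Given $\xi^0=(c^0,\theta^0)\in\Xi$ and a set $J$, put
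\[
 \Phi_\xi\coloneqq\cR_\xi-\cR_{\xi^0},\qquad
 Y_\theta\coloneqq\bigl(x_J,(Z_\theta)_{J^c},(Z_{\theta^0})_{J^c}\bigr).
\]
The map $Y_\theta$ is a sum of terms $Y_i(x_i;\theta_i)$.

\begin{lemma}\label{lem:replace}
There is $n_0$, and for every $\beta\in(0,1]$ there are $K$ and $C$, with the following property. Let $\nu$ be as in Lemma~\ref{lem:inverse}, let $\eta\in(0,1]$, and let $\xi^0,\xi=(c,\theta)\in\Xi$. Then there are $J$ with $|J|\le n_0$ and $\Pi\in\cV_K$ with coefficients at most $(P/\eta)^C$ such that
\[
 \norm{\Phi_{(c,\hat\theta)}-\Pi(Y_{\hat\theta})}_{L^2(\nu)}\le\beta\norm{\Phi_\xi}_{L^2(\nu)}+\eta
\]
whenever $(c,\hat\theta)\in\Xi$, $\hat\theta_i=\theta_i$ for $i\in J$, and the first and second moments of $Y_{\hat\theta}$ and $Y_\theta$ differ by at most $(\eta/P)^C$.
\end{lemma}

\begin{proof}
In case (T), take $J=\emptyset$ and $\Pi(z,z^0)=H(c,z)-H(c^0,z^0)$. The error is zero.

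In case (A), choose $\Lambda=P^C$ so that
$Z\coloneqq(S_\theta,\Lambda^{-1}S_\theta^\sharp,S_{\theta^0},\Lambda^{-1}S_{\theta^0}^\sharp)$
is $B_1$-normalized with $B_1$ fixed. Let $s$ be the degree of $H$ in $S^\sharp$. Then $\Phi_\xi=\Lambda^sG(a,Z)$, where $a=(c,c^0,\Lambda^{-1})$ and $G$ is a fixed moderate function. Apply Lemma~\ref{lem:inverse} with $\tau\coloneqq\eta\Lambda^{-s}$. Write $C_1$ for the constant in \eqref{eq:inverse} and put $\delta\coloneqq\norm{G(a,Z)}_{L^2(\nu)}+\tau$.

Consider the continuous functions $g$ on $[0,1]^J\times\RR^k$ for which $ge^{-(C_1+1)|w|}$ vanishes at infinity, with the corresponding weighted supremum norm. Polynomials are dense in this space. Indeed, a functional annihilating them is a measure with an exponential moment and vanishing moments, so its Fourier transform is analytic and zero. By \eqref{eq:inverse} and the Arzel\`a--Ascoli theorem, all functions $\Gamma_\tau/\delta$ with a given $|J|$ lie in one compact subset of this space. For any $\beta'>0$ we can therefore choose $\pi$ from a fixed finite set of polynomials so that
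\[
 |\Gamma_\tau-\delta\pi|\le\beta'\delta e^{(C_1+1)|w|}.
\]
Define $\hat Z$ as $Z$ with $\hat\theta$ in place of $\theta$, and put $\hat W\coloneqq(\Sigma+\tau^2I_k)^{-1/2}(\hat Z_{J^c}-\bar z)$. Then $\Phi_{(c,\hat\theta)}=\Lambda^s\Gamma_\tau(x_J,\hat W)$. The function $\Lambda^s\delta\pi(x_J,\hat W)$ equals $\Pi(Y_{\hat\theta})$ for a polynomial $\Pi$ that does not depend on $\hat\theta$, has bounded degree, and has coefficients at most $(P/\eta)^C$.

For large $C$, the moment condition ensures that the mean of $\hat Z_{J^c}$ is within $\tau$ of $\bar z$ and its covariance is within $\tau^2$ of $\Sigma$. Hence $\EE|\hat W|^2\le k+1$. By \eqref{eq:subg} the error is at most $C_2\beta'\Lambda^s\delta$, with $C_2$ independent of $\beta'$. Take $\beta'=\beta/C_2$.
\end{proof}

\subsection{Compression and dynamic programming}

A function has \emph{rank at most $r$} if, for every $t$, it is a sum of $r$ products of a function of $x_{\le t}$ and a function of $x_{>t}$. The next lemma is a version of \cite[Theorem~2.4]{CC} for a function known only through queries. The matrix size does not depend on $d$.

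\begin{lemma}\label{lem:compress}
Let $\mu=\bigotimes_t\mu_t$ be a product of given probability measures, each supported on at most $q$ points. Let $g$ be available by queries with values in $[-M',M']$, where $M'\ge1$. Let $R\ge r$ and $\eta,\rho\in(0,1)$. At a cost polynomial in $d,q,R,M',\eta^{-1},\rho^{-1}$, one can compute
\[
 \tilde g(x)=b^{\mathsf T}A_d(x_d)\cdots A_1(x_1)b_0,\qquad A_t(x_t)\in\RR^{R\times R},\quad|b_0|=1,
\]
such that the following hold with probability at least $1-\rho$. We have $|b|\le M'+1$ and $\int A_tA_t^{\mathsf T}d\mu_t\preceq I_R$, and every $\psi$ of rank at most $r$ satisfies, in $L^2(\mu)$,
\[
 |\langle g-\tilde g,\psi\rangle|\le\bigl(\sqrt{r/R}\,\norm g+\eta\bigr)\norm\psi .
\]
\end{lemma}

\begin{proof}
Put $\mathcal H_t\coloneqq\RR^R\otimes L^2(\mu_t)$. We construct linear maps $C_t\colon\mathcal H_t\to\RR^R$ of norm at most one and write them as $C_tv=\int A_tv\,d\mu_t$. Then $\int A_tA_t^{\mathsf T}d\mu_t=C_tC_t^*\preceq I_R$. Fix a unit vector $b_0$, set $g_0\coloneqq b_0g$, and let $g_t$ be the result of applying $C_t$ to $g_{t-1}$. Define $\psi_t$ in the same way. Thus
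\[
 g_t(x_{>t})=\int b_t(x_{\le t})g(x)\,d\mu_{\le t},\qquad b_t\coloneqq A_t\cdots A_1b_0,\qquad\int|b_t|^2\,d\mu\le R.
\]

Regard $g_{t-1}$ as a linear map from $L^2(\mu_{>t})$ to $\mathcal H_t$, and put $Q_t\coloneqq g_{t-1}g_{t-1}^*$. In the natural orthonormal basis, the $(y,y')$ block of $Q_t$ is
\[
 \sqrt{\mu_t(y)\mu_t(y')}\;\EE\bigl[b_{t-1}(x_{<t})b_{t-1}(x'_{<t})^{\mathsf T}g(x_{<t},y,x_{>t})\,g(x'_{<t},y',x_{>t})\bigr],
\]
where $x,x'$ are independent with law $\mu$. With $g$ replaced by independent queries, the integrand has second moment at most $R^2M'^4$. We estimate $Q_t$ by sampling, symmetrize, diagonalize approximately by Jacobi rotations, and add a small multiple of the identity. With the required probability and cost, this gives a matrix $\hat Q_t$ with known spectral decomposition such that $Q_t\preceq\hat Q_t$ and $\tr(\hat Q_t-Q_t)\le\eta^2/(4d)$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues and $v_j$ its orthonormal eigenvectors. Put $\delta_t\coloneqq\lambda_{R+1}$, or $\delta_t\coloneqq0$ if there is no such eigenvalue. The nonzero rows of $C_t$ are $(1-\delta_t/\lambda_j)^{1/2}v_j^*$ for $\lambda_j>\delta_t$. With $D_t\coloneqq I-C_t^*C_t$, the matrix $D_t\hat Q_t$ has eigenvalues $\min\{\lambda_j,\delta_t\}$. Consequently $D_t^{1/2}g_{t-1}$ has operator norm at most $\sqrt{\delta_t}$, and
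\[
 \norm{g_{t-1}}_{L^2}^2-\norm{g_t}_{L^2}^2=\tr(D_tQ_t)\ge R\delta_t-\eta^2/(4d).
\]
Summation gives $\sum_t\delta_t\le(\norm g^2+\eta^2/4)/R$. The same telescoping gives $\sum_t\norm{D_t^{1/2}\psi_{t-1}}_{L^2}^2\le\norm\psi^2$. The map $D_t^{1/2}\psi_{t-1}$ has rank at most $r$, so its trace norm is at most $\sqrt r$ times its $L^2$-norm. Therefore
\[
 |\langle g,\psi\rangle-g_d\cdot\psi_d|
 =\Bigl|\sum_t\langle D_t^{1/2}g_{t-1},D_t^{1/2}\psi_{t-1}\rangle\Bigr|
 \le\Bigl(r\sum_t\delta_t\Bigr)^{1/2}\norm\psi .
\]
Finally, estimate $g_d\in\RR^R$ by a vector $b$ to accuracy $\eta/2$. Since $\langle\tilde g,\psi\rangle=b\cdot\psi_d$ and $|\psi_d|\le\norm\psi$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:dp}
Let $\Theta_1,\dots,\Theta_d$ be sets of size at most $\Lambda$, where $\Lambda\ge2$. For each $\vartheta\in\Theta_i$, suppose we are given an integer weight in $[0,\Lambda]$ and an $s\times s$ matrix $\mathbf T_i(\vartheta)$. Assume that all products of consecutive matrices have norm at most $\Lambda$, and put $\mathbf T(\theta)\coloneqq\mathbf T_d(\theta_d)\cdots\mathbf T_1(\theta_1)$. For $\tau\in(0,1]$, one can compute at cost $(d\Lambda/\tau)^{C(s)}$ a list with this property: for every $\theta\in\prod_i\Theta_i$, some $\hat\theta$ in the list has the same total weight and satisfies $\norm{\mathbf T(\hat\theta)-\mathbf T(\theta)}\le\tau$.
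\end{lemma}

\begin{proof}
Partition the matrices with entries in $[-\Lambda,\Lambda]$ into cubes of diameter at most $\tau/(d\Lambda)$. At step $t$, extend every retained prefix by every element of $\Theta_t$. Retain one extension for each pair consisting of a total weight and a cube containing its matrix product. This has the stated cost. By induction, for each $\theta$ there is a retained prefix $\hat\theta_{\le t}$ with the same weight as $\theta_{\le t}$ and
$\norm{\mathbf T(\hat\theta_{\le t},\theta_{>t})-\mathbf T(\theta)}\le t\tau/d$.
Indeed, passing to a representative changes the product of the prefix by at most $\tau/(d\Lambda)$, and the remaining product has norm at most $\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1. Reductions.}
The value $\cL(u_\xi)^2$ can be estimated to any inverse polynomial accuracy at polynomial cost. To do so, use two independent queries at each sample point and the $L^4$ bound of Lemma~\ref{lem:form}. We may therefore treat one template at a time, with $\e$ reduced by a constant factor, and select among the outputs.

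Let $n_0$ be the largest of the constants that Lemma~\ref{lem:replace} gives for the $n$ operators. Split each term supported on fewer than $4n_0$ faces into terms on single faces. Regard each of these as a term on $\Omega$ with one coordinate fixed. There are still boundedly many terms, and Lemma~\ref{lem:replace} applies to all of them. Below, norms and inner products refer to the weighted direct sum of their $L^2$ spaces, so that $\cL(u_\xi)=\norm{\cR_\xi-f}$.

By Lemma~\ref{lem:form}, the loss is $P^C$-Lipschitz on the convex set $\Xi$, and rounding toward zero preserves $\Xi$. Choose a dyadic grid of mesh $\Delta_0\ge P^{-C}$ whose best point $\xi^*=(c^*,\theta^*)$ has loss $\ell_*\le\min_\Xi\cL+\e/4$. Let $\beta\in(0,1]$ be a constant to be chosen, and set $\eta\coloneqq\beta\e/4$.

Suppose we have a grid point $\xi^0$. Put $e\coloneqq f-\cR_{\xi^0}$ and $\ell_0\coloneqq\norm e\ge\ell_*$. Then $\cL(u_\xi)=\norm{\Phi_\xi-e}$ and $\norm{\Phi_{\xi^*}}\le2\ell_0$. For each term, let $J$ and $\Pi\in\cV_K$ be given by Lemma~\ref{lem:replace} for $\xi=\xi^*$, where we may assume $K\ge1$. The algorithm will enumerate $J$ and does not need to know $\Pi$.

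\medskip\noindent\emph{Step 2. Compressing the residual.}
We work with one term and write its measure as $\nu=\chi^2\mu$, with $\mu$ a product measure. For Lebesgue measure, take $\mu=\nu$, $\chi=1$, and $X=1$. For a set $\cF$ of faces, add to Lebesgue measure on the $i$th copy of $[0,1]$ an atom of mass $1/|\cF|$ at each $b$ with $\{x_i=b\}\in\cF$, and normalize to obtain $\mu_i$. The product $\varkappa$ of the normalizing constants lies in $[1,3]$. Let $\chi$ equal $\sqrt\varkappa$ if exactly one coordinate belongs to $\{0,1\}$, and zero otherwise. Then $\nu=\chi^2\mu$ and
\[
 \chi(x)=\sqrt\varkappa\,\bigl(X(x_d)\cdots X(x_1)\bigr)_{21},\qquad
 X\coloneqq I_2\text{ on }(0,1),\qquad X\coloneqq\begin{pmatrix}0&0\\1&0\end{pmatrix}\text{ on }\{0,1\}.
\]
The space $\cV_K$ is translation invariant, so $\chi\Pi(Y_\theta)$ has rank at most $2\dim\cV_K$ for every $\theta$. Let $r$ be a constant bounding this number for all possible $J$.

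Partition $[0,1]$ into its two endpoints and $q$ intervals of equal length. Let $e'$ be $e$ with $\cR_{\xi^0}$ clipped to $[-M',M']$. Let $g$ be the conditional expectation of $\chi e'$ under $\mu$ with respect to the product partition. Sampling a point in a cell gives a bounded query to $g$. The function $\chi$ is constant on cells, $\norm{\cR_{\xi^0}}_{L^4(\nu)}\le P^C$, and $\Pi(Y_\theta)$ is bounded by $P^C$ and $P^C$-Lipschitz. We can thus choose $q,M'\le P^C$ so that $\norm g_{L^2(\mu)}\le\norm e_{L^2(\nu)}+\eta$ and
$|\langle\chi e-g,\chi\Pi(Y_\theta)\rangle_\mu|\le\eta^2$ whenever $|\theta|\le B$. Lemma~\ref{lem:compress}, with the constant $R\coloneqq\lceil r/\beta^2\rceil$, gives $\tilde g$ such that, simultaneously for all these $\theta$,
\begin{equation}\label{eq:sketch}
 \Bigl|\langle e,\Pi(Y_\theta)\rangle_\nu-\int\tilde g\chi\,\Pi(Y_\theta)\,d\mu\Bigr|
 \le\bigl(\beta\norm e_{L^2(\nu)}+2\eta\bigr)\norm{\Pi(Y_\theta)}_{L^2(\nu)}+\eta^2 .
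\end{equation}

\medskip\noindent\emph{Step 3. A list of candidates.}
Let $\mathbf v$ be the vector formed by a basis of $\cV_{2K}$. Translation invariance gives matrices $T(y)$ with $\mathbf v(y+y')=T(y)\mathbf v(y')$, $T(y+y')=T(y)T(y')$, and $\norm{T(y)}\le C(1+|y|)^C$. For each term, consider the statistics
\begin{equation}\label{eq:stats}
 \int\mathbf v(Y_\theta)\,dx,\qquad\int\mathbf v(Y_\theta)\,d\nu,\qquad\int\tilde g\chi\,\mathbf v(Y_\theta)\,d\mu .
\end{equation}
Let $\mathbf T_i(\theta_i)$ be block diagonal, with the following three blocks for each term:
\[
 \int T(Y_i)\,dx_i,\qquad\int X\otimes T(Y_i)\,d\mu_i,\qquad\int A_i\otimes X\otimes T(Y_i)\,d\mu_i .
\]
Its size is a constant. By Fubini's theorem, the statistics \eqref{eq:stats} are linear functions of $\mathbf T(\theta)$ with coefficients at most $P^C$.

Every consecutive product has norm at most some $\Lambda\le P^C$. To see this, note that for indices $s\le i\le t$ the factors $T(Y_i)$ multiply to $T(\sum_iY_i)$, products of the matrices $X$ have norm at most one, and $\int|A_t\cdots A_s|^2d\mu\le R$. The entries of $\mathbf T_i$ are one-dimensional integrals of functions that are $P^C$-Lipschitz on each cell. Quadrature therefore computes these matrices to any inverse polynomial accuracy $\tau'$. If $d\tau'\Lambda\le1$, this changes each consecutive product by at most $\Lambda((1+\tau'\Lambda)^d-1)\le2d\tau'\Lambda^2$.

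Enumerate a set $J$ of size at most $n_0$ for each term, the grid values of the rows $\theta_i$ on the union of these sets, and the grid values of $c$. There are at most $P^C$ choices. For each, apply Lemma~\ref{lem:dp} to the computed matrices, with the enumerated rows held fixed and with weights $|\theta_i|^2/\Delta_0^2$. Keep the results that lie in $\Xi$.

The combined list contains a point $\hat\xi=(c^*,\hat\theta)$ such that $\hat\theta$ agrees with $\theta^*$ on the correct sets $J$ and their statistics \eqref{eq:stats} differ by at most $P^{-C'}$. Here $C'$ is any prescribed constant. Take it large enough that Lemma~\ref{lem:replace} applies to $\hat\theta$, and that, for each term, the quantities $\int\Pi(Y_\theta)^2d\nu$ and $\int\tilde g\chi\Pi(Y_\theta)d\mu$ change by at most $\eta^2$ between $\theta^*$ and $\hat\theta$. This is possible because $\Pi$ and $\Pi^2$ belong to $\cV_{2K}$ and have coefficients at most $P^C$.

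\medskip\noindent\emph{Step 4. The gain in one round.}
Let $\Pi_*$ and $\hat\Pi$ be the tuples of the functions $\Pi(Y_{\theta^*})$ and $\Pi(Y_{\hat\theta})$ over all terms, and put $\bar\ell\coloneqq\ell_0+\eta/\beta$. In this step, $C_1,C_2,C_3$ depend only on the number of terms, and hence not on $\beta$. Lemma~\ref{lem:replace} gives
\[
 \norm{\Phi_{\xi^*}-\Pi_*}+\norm{\Phi_{\hat\xi}-\hat\Pi}\le C_1\beta\bar\ell .
\]
Thus $\norm{\Pi_*}\le(2+C_1)\bar\ell$. By Step~3, $\norm{\hat\Pi}^2$ and $\norm{\Pi_*}^2$ differ by at most $\eta^2$ per term. Applying \eqref{eq:sketch} to both $\theta^*$ and $\hat\theta$, and using Step~3 again, we obtain
\[
 \norm{\hat\Pi-e}^2-\norm{\Pi_*-e}^2
 =\norm{\hat\Pi}^2-\norm{\Pi_*}^2-2\langle e,\hat\Pi-\Pi_*\rangle\le C_2\beta\bar\ell^{\,2}.
\]
Hence $\cL(u_{\hat\xi})\le\ell_*+(C_1\beta+\sqrt{C_2\beta})\bar\ell$. Estimate the squared loss of every candidate to accuracy $\eta^2$, and let $\xi^1$ have the smallest estimate. Its loss $\ell_1$ satisfies $\ell_1\le\ell_*+C_3\sqrt\beta\,\bar\ell$.

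\medskip\noindent\emph{Step 5. Iteration.}
Choose $\beta$ with $C_3\sqrt\beta\le\gamma/2$. Start from $\xi^0=0$, whose loss is at most $P^C$, and repeat Steps~2--4. The losses satisfy $\ell_{t+1}\le\ell_*+\frac\gamma2\ell_t+\frac\e8$. Since $(1-\gamma/2)^{-1}\le1+\gamma\le2$, after $C\log P$ rounds we have
\[
 \ell_t\le(1+\gamma)\Bigl(\ell_*+\frac\e8\Bigr)+\frac\e4\le(1+\gamma)\min_\Xi\cL+\e .
\]
Each round costs at most $P^C$. There are at most $P^C$ randomized estimates, and we give each a failure probability small enough for the total to be at most $\e$. The output is a grid point, which proves the bound on its bits. Its evaluation cost is clear from the definition of a template.
\end{proof}

\section{Monotone quasilinear equations}\label{sec:mono}

We now drop all smoothness and structure in the spatial dependence of the coefficients and measure the error in the solution. Write $Dv\coloneqq(v,\nabla v)$, so that $\norm v_{H^1}=\norm{Dv}_{L^2(\Omega)}$. Fix $\kappa\ge1$. Let $\mathbf a\colon\Omega\times\RR^{1+d}\to\RR^{1+d}$ be measurable, with $|\mathbf a(x,0)|\le M$ and
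\[
 (\mathbf a(x,y)-\mathbf a(x,y'))\cdot(y-y')\ge|y-y'|^2,\qquad|\mathbf a(x,y)-\mathbf a(x,y')|\le\kappa|y-y'|
\]
for all $x,y,y'$. Evaluating a component of $\mathbf a$ at a point has unit cost. By Zarantonello's theorem \cite[Theorem~25.B]{Zeidler}, there is a unique $u\in H^1(\Omega)$ with
\begin{equation}\label{eq:weak}
 \int_\Omega\mathbf a(x,Du)\cdot Dv\,dx=0\qquad\text{for all }v\in H^1(\Omega).
\end{equation}
Testing with $u$ gives $\norm u_{H^1}\le M$. One example is the Neumann problem for $-\nabla\cdot(A(x)\nabla u)+b(x,u)=f(x)$, where $A$ is a measurable symmetric matrix with $I_d\preceq A\preceq\kappa I_d$, $b(x,0)=0$, $1\le\partial_ub\le\kappa$, and $|f|\le M$.

\begin{theorem}\label{thm:monotone}
Assume \textup{(A)}. There are a constant $C$, depending only on the templates, $B$, and $\kappa$, and a randomized algorithm of total cost at most $(2dM/\e)^C$ that returns $\Psi\in\bS$ such that, with probability at least $1-\e$,
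\[
 \norm{u-\Psi}_{H^1}\le C\min_{v\in\bS}\norm{u-v}_{H^1}+\e .
\]
\end{theorem}

\subsection{Differences of expressions in Sobolev norms}

Let $\mathcal C_K$ be the span of the functions $\prod_i\cos(\pi n_ix_i)$ with nonnegative integers $n_i$ satisfying $|n|^2\le K$. These functions are orthogonal in $H^1$, and $\dim\mathcal C_K\le(d+1)^K$.

\begin{lemma}\label{lem:sobolev}
Assume \textup{(A)}. There is $C_0$, depending only on the templates and $B$, such that every difference $v$ of two members of $\bS$ satisfies
\[
 \norm v_{H^1}\le C_0\norm v_{L^2}\qquad\text{and}\qquad
 \min_{\psi\in\mathcal C_K}\norm{v-\psi}_{H^1}\le C_0K^{-1/4}\norm v_{L^2}\quad(K\ge1).
\]
\end{lemma}

\begin{proof}
Write $v=G(a,Z)$, where $Z$ consists of the leaves of both expressions, and apply Lemma~\ref{lem:inverse} with $\tau=0$. Then $v=\Gamma_0(x_J,W)$ with $W\coloneqq\Sigma^{-1/2}(Z_{J^c}-\bar z)$. By \eqref{eq:equiv}, $\sum_i\norm{W_i}_{C^2}^2\le C$. For $i,j\notin J$,
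\[
 \partial_iv=\nabla_w\Gamma_0\cdot W_i',\qquad
 \partial_i\partial_jv=\nabla_w^2\Gamma_0[W_i',W_j']+\delta_{ij}\nabla_w\Gamma_0\cdot W_i''.
\]
Derivatives in the boundedly many variables $x_J$ act directly on $\Gamma_0$. Summing squares and using \eqref{eq:inverse} gives $|\nabla v|+|\nabla^2v|\le Ce^{C|W|}\norm v_{L^2}$. By \eqref{eq:subg},
\begin{equation}\label{eq:h2}
 \norm{\nabla v}_{L^2}+\norm{\nabla^2v}_{L^2}\le C\norm v_{L^2}.
\end{equation}

Let $\hat v_n$ be the coefficients of $v$ in the orthonormal cosine basis. The squared $H^1$ distance from $v$ to $\mathcal C_K$ is at most $2\sum_i\sum_{|n|^2>K}\pi^2n_i^2\hat v_n^2$. For fixed $i$, the numbers $-\pi n_i\hat v_n$ are the coefficients of $\partial_iv$ in the basis with sines in $x_i$ and cosines in the other variables. The terms with $\sum_{j\ne i}n_j^2>K/2$ contribute at most $CK^{-1}\sum_{j\ne i}\norm{\partial_j\partial_iv}_{L^2}^2$. The other terms have $n_i^2>K/2$. Integration by parts bounds the $l$th sine coefficient of a function $g\in H^1(0,1)$ by $C\norm g_{H^1}/l$. Applying this on each line in direction $i$ shows that these terms contribute at most $CK^{-1/2}(\norm{\partial_iv}_{L^2}^2+\norm{\partial_i^2v}_{L^2}^2)$. Sum over $i$ and use \eqref{eq:h2}.
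\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Let $u^*\in\bS$ attain the minimum $E_*$ in the theorem. Choose a constant integer $K$ with $3C_0^2\kappa K^{-1/4}\le1/2$, and let $\eta=P^{-C}$ be sufficiently small.

Given $u_0\in\bS$, let $\bar w\in u_0+\mathcal C_K$ satisfy \eqref{eq:weak} for all test functions in $\mathcal C_K$. Monotonicity and Galerkin orthogonality give $\norm{\bar w-u}_{H^1}\le\kappa\norm{w'-u}_{H^1}$ for every $w'\in u_0+\mathcal C_K$. Applying Lemma~\ref{lem:sobolev} to $u^*-u_0$, we obtain
\begin{equation}\label{eq:galerkin}
 \norm{\bar w-u^*}_{H^1}\le(1+\kappa)E_*+\kappa C_0K^{-1/4}\norm{u_0-u^*}_{H^1}.
\end{equation}
Let $(v_j)$ be the cosine basis of $\mathcal C_K$, normalized in $H^1$. The map
\[
 w\mapsto w-\kappa^{-2}\sum_j\Bigl(\int_\Omega\mathbf a(x,Dw)\cdot Dv_j\,dx\Bigr)v_j
\]
contracts $u_0+\mathcal C_K$ by the factor $(1-\kappa^{-2})^{1/2}$ and fixes $\bar w$. The integrands have $L^2$-norm at most $C(M+\norm w_{H^1})$. Thus $C\log P$ iterations with Monte Carlo integration produce $w$ with $\norm{w-\bar w}_{H^1}\le\eta$, at cost $P^C$.

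The function $w$ is explicit and $\norm w_{L^4}\le P^C$. Clipping it at a level $P^C$ changes it by at most $\eta/4$ in $L^2$. Apply Theorem~\ref{thm:main} to the clipped function, with the identity operator, $\gamma=1$, and accuracy $\eta/4$. This gives $u_1\in\bS$ with $\norm{u_1-w}_{L^2}\le2\norm{u^*-w}_{L^2}+\eta$. Lemma~\ref{lem:sobolev}, \eqref{eq:galerkin}, and the choice of $K$ yield
\[
 \norm{u_1-u^*}_{H^1}\le C_0\bigl(3\norm{w-u^*}_{L^2}+\eta\bigr)
 \le\tfrac12\norm{u_0-u^*}_{H^1}+3C_0(1+\kappa)E_*+4C_0\eta .
\]
The set $\bS$ is bounded in $H^1$ by \eqref{eq:subg}. After $C\log P$ repetitions, the distance to $u$ is therefore at most $(1+6C_0(1+\kappa))E_*+\e$. For small $\eta$ and sufficiently many samples, the total failure probability is at most $\e$.
\end{proof}

\section{Equations with stochastic representations}\label{sec:stoch}

Let $u$ be one of the following functions, under the standing assumptions of the indicated section of \cite{LY}, whose parameters we regard as fixed.
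\begin{enumerate}[label=(\alph*)]
\item The solution at time $T$, on $[0,1]^d$, of $\partial_tu=\Delta u+f(u)$ with a Lipschitz reaction $f$ and continuous initial data of polynomial growth \cite[Section~4]{LY}.
\item The solution at time zero, on $[0,1]^d$, of a diagonal Black--Scholes equation with bounded parameters and a continuous payoff of polynomial growth \cite[Section~6]{LY}.
\item The Poisson extension of bounded continuous data to a half-space, restricted to an interior slab, which we rescale to $[0,1]^d$ \cite[Section~7]{LY}.
\end{enumerate}
The growth bounds are polynomial in $d$. The initial, terminal, or boundary data and the reaction are available only through point evaluations, each of unit cost.

\begin{theorem}\label{thm:stochastic}
Assume \textup{(A)} or \textup{(T)} and fix $\gamma\in(0,1]$. In each of the cases \textup{(a)--(c)}, a randomized algorithm of total cost at most $(2dM/\e)^C$ returns $\Psi\in\bS$ such that, with probability at least $1-\e$,
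\[
 \norm{u-\Psi}_{L^2(\Omega)}\le(1+\gamma)\min_{v\in\bS}\norm{u-v}_{L^2(\Omega)}+\e .
\]
\end{theorem}

\begin{proof}
For each $x\in\Omega$ we can sample, at cost $(2d/\e)^C$, a random variable $V_x$ with $|\EE V_x-u(x)|\le\e/8$ and $\EE V_x^2\le(2d)^{C_1}$. In case (a), take the MLP estimator. Its error and number of evaluations are bounded in \cite[Theorem~3.5 and Lemma~3.6]{MLP}. The rescaling and the bounds uniform in $x\in\Omega$ are given in the proof of \cite[Lemma~4.7]{LY}, whose error estimates use only continuity, growth, and the Lipschitz bound. In case (b), evaluate the payoff at one lognormal sample. In case (c), evaluate the boundary data at one sample of the Poisson kernel. The required Cauchy vector is a standard Gaussian vector divided by the absolute value of an independent standard Gaussian.

Clip $V_x$ at the level $M_1\coloneqq8(2d)^{C_1}/\e$. This changes its mean by at most $\EE V_x^2/M_1\le\e/8$. We thus have queries to a function that is uniformly within $\e/4$ of $u$. Apply Theorem~\ref{thm:main} to this function, with the identity operator, size bound $\max\{M,M_1\}$, and accuracy $\e/4$. By the triangle inequality, the additive error is at most $(3+\gamma)\e/4\le\e$.
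\end{proof}

\section{Necessity of the approximation factor}\label{sec:hard}

Consider the single template with $h(z)=z^3$, $\varphi_1(y)=2y-1$, and $B=1$. It satisfies both (A) and (T). Let $\cL(v)=\norm{v-f}_{L^2(\Omega)}$, where $f$ is an explicit cubic polynomial with integer coefficients and $|f|\le M$. The argument below uses Nesterov's reduction of the clique problem to maximizing a cubic form \cite{Nesterov}.

\begin{theorem}\label{thm:hard}
Suppose a randomized Turing machine runs in time polynomial in $d$, $M$, and $\e^{-1}$ and, with probability at least $2/3$, returns a rational $\hat\theta$ with $|\hat\theta|\le1$ and $\cL(u_{\hat\theta})\le(1+\e)\min_{\bS}\cL+\e$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{proof}
Take a graph with at least one edge and clique number $\omega$. Use one coordinate for each vertex and one for each edge. Put $q(\theta)\coloneqq\sum_{e=\{i,j\}}\theta_i\theta_j\theta_e$, where the sum is over edges. The Motzkin--Straus theorem \cite{MS} states that the maximum of $\sum_{e=\{i,j\}}y_iy_j$ over the probability simplex is $(1-1/\omega)/2$. Apply the Cauchy--Schwarz inequality in the edge variables, and let $t$ denote the squared norm of the vertex variables. This gives
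\[
 \max_{|\theta|\le1}q(\theta)=\max_{0\le t\le1}t\sqrt{1-t}\,\sqrt{\frac{1-1/\omega}2}=\sqrt{\frac2{27}\Bigl(1-\frac1\omega\Bigr)} .
\]
The values for distinct clique numbers differ by at least a constant times $d^{-2}$.

Set $f\coloneqq d^3q(\varphi_1(x_1),\dots,\varphi_1(x_d))$, $M\coloneqq d^4$, and $\e\coloneqq d^{-8}$. The variables $\varphi_1(x_i)$ are independent and centered, with variance $1/3$. Hence
\[
 \cL(u_\theta)^2=\norm f_{L^2}^2-\tfrac49d^3q(\theta)+\norm{S_\theta^3}_{L^2}^2 ,
\]
and the last term is bounded by \eqref{eq:subg}. Since $\cL\le Cd^4$, the assumed guarantee gives $\cL(u_{\hat\theta})^2\le\min_{\bS}\cL^2+C$. Therefore $q(\hat\theta)\ge\max q-Cd^{-3}$. For large $d$, the number $q(\hat\theta)$ determines $\omega$.
\end{proof}

\section{Conclusion}

For fixed trees satisfying (A) or (T) and admissible operators, the least-squares problem of FEX can be solved within any fixed factor $1+\gamma$ and additive error $\e$, at a cost polynomial in $d$, $M$, and $\e^{-1}$. For the equations of Sections~\ref{sec:mono} and~\ref{sec:stoch}, the output approximates the solution itself comparably to the best expression in the class. In these settings, whenever an accurate short formula exists in the class, a comparably accurate one can be found without the curse of dimensionality. It remains open whether the same holds for ReLU gates or for nested transcendental gates with polynomially large weights, and whether the exponents can be made explicit and small.

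\end{document}
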